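# Heterogeneous Treatment Effect Bounds under Sample Selection without a Margin Condition

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study heterogeneous causal effects for always-takers when treatment can raise or lower the chance that an outcome is observed, and the direction must be learned from covariates. The limit theory of Heiler (2024) requires the effect on selection to be bounded away from zero. We remove this requirement and put no other margin condition in its place. Given a mean square error bound for the learned selection effect, our estimators are asymptotically normal and our confidence intervals are uniformly valid. Outcomes may be discrete, and with nonnegative smoothing weights the quantile learners may be inconsistent. We find a necessary and sufficient condition for normal inference centered at the sharp bounds. Under regularity conditions, our intervals have the smallest possible asymptotic excess length, including the constant, even against procedures that know the margin.

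## 1 Introduction

This paper develops inference on heterogeneous treatment effects in selected samples when the effect of treatment on selection has unknown sign and may be arbitrarily small. Let $\Delta(x)$ denote this effect at covariate value $x$. Under conditional monotonicity, the sign of $\Delta(x)$ determines which arm is trimmed to bound the effect for always-takers, the units observed under either treatment.

Heiler (2024, Theorems 4.1 and 4.2) proves joint asymptotic normality of debiased estimators of the heterogeneous bounds and derives confidence intervals from it. He assumes a strong margin, $|\Delta(X)|>c>0$, as well as regular outcome densities and fast quantile learners. The strong margin fails if selection in some subgroup does not respond to treatment. It also fails if a continuous $\Delta$ changes sign on a connected support, which is a leading reason to assume conditional monotonicity.

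We replace $c$ by a quantity that exists for every distribution. Let $\langle\cdot\rangle$ be the local average used in the heterogeneity step, $\tau$ the order of the standard error, and $\lambda$ a bound on the local root mean square error of the learned $\Delta$. Define the *effective margin* $h$ and the *misclassification modulus* $\omega$ by
$$\langle (h^2-\Delta^2)_+\rangle=\lambda^2,\qquad \omega=\tfrac12\langle (h-|\Delta|)_+\rangle .$$
There are three results.

1. **Validity.** For every distribution of $\Delta$, explicit corrected estimators are jointly asymptotically normal and give valid intervals. The correction is $O(\omega)$ and needs no knowledge of the margin (Theorems 4.1 and 4.2).
2. **The exact condition.** At Heiler's nuisance rates, normal inference centered at the sharp bounds is possible if and only if $\omega=o(\tau)$. Necessity holds for all estimators that rely only on the first-stage error bounds (Theorem 4.3).
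3. **The optimal length.** Let $\theta_L$ be the sharp lower bound, $\Pi$ the always-taker share and $\sigma_L^*$ the oracle standard error. With nonnegative weights, regular outcomes on $[0,1]$ and accurate learners, the smallest attainable $\beta$-quantile of the distance from $\theta_L$ to a valid lower confidence limit is asymptotically
$$\frac{1-\theta_L}{\Pi}\,\omega+(z_{1-\alpha}+z_\beta)\,\sigma_L^* .$$
Our interval attains this value and its upper counterpart simultaneously (Theorem 4.4).

The corrected estimator takes $\lambda$ as an input. Heiler's rate assumption already supplies an admissible value, and Theorem 4.4 shows that the dependence on $\lambda$ cannot be avoided.

Section 2 reviews related work. Section 3 introduces the model, estimators and intervals. Section 4 states the large sample results, and Section 5 concludes. Proofs are in the Appendix.

## 2 Methodological Literature

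The trimming bounds are due to Zhang and Rubin (2003) and Lee (2009). Semenova (2025) extends them to conditional monotonicity and obtains normality for the unconditional bounds under a margin condition. Heiler (2024) treats heterogeneous bounds. Heiler, Kaufmann and Veliyev (2024) show that the sharp bounds are irregular when $\Delta$ has an atom at zero. They derive efficient scores and base inference on smoothed outer bounds. We determine how far outside the sharp bounds a valid procedure must go.

We use the dual form of trimmed means of Rockafellar and Uryasev (2000). That duality makes quantile errors conservative is known from Dorn, Guo and Kallus (2025) and, for Lee bounds with a known direction, from Ji, Lei and Spector (2023). Duality does not protect against a wrongly learned direction, which can move the bounds inward. Semenova, Khandamiryan and Korobka (2026) study the wider bounds that result from dropping monotonicity or capping the share of units that violate it.

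The same kink appears in optimal policy values. Luedtke and van der Laan (2016) and Whitehouse et al. (2026) obtain normality under polynomial margin conditions, and the sufficient exponent in the second row of Table 4.1 is familiar from that literature. They allow an atom at zero by restricting the mass near zero, a restriction we do not make. Closest to our construction is Park (2024), who smooths an indicator and widens the interval by a worst-case bias based on a first-stage error radius. He leaves sharper bias bounds open. To our knowledge, neither the exact condition nor the optimal constant has been obtained before.

Several tools are borrowed. Bias-aware inference and the excess length criterion follow Donoho (1994) and Armstrong and Kolesár (2018). Lower bounds over error balls around given learners, proved by fine random perturbations, follow Balakrishnan, Kennedy and Wasserman (2023). Our quadratic bound on $|\Delta|$ and its extremal two-point law are those of the moment problem of Scarf (1958). The choice of critical value follows Imbens and Manski (2004) and Stoye (2009).

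## 3 Methodology

### 3.1 Model and Identification Assumptions

We observe i.i.d. data $W_i=(X_i,D_i,S_i,S_iY_i)$, $i\le n$, with Euclidean covariates $X$, binary treatment $D$, selection indicator $S$ and outcome $Y$. The heterogeneity variable $Z$ is a function of $X$.

**Assumption 3.1.** $(Y(d),S(d))\perp D\mid X$ for $d=0,1$, and $e(x)=P(D=1\mid X=x)$ is known. Given $X=x$, either $S(1)\ge S(0)$ almost surely or $S(1)\le S(0)$ almost surely.

We suppress the argument $x$. Let $\mu_d(\cdot)=P(S=1,Y\in\cdot\mid D=d,X=x)$. This measure has mass $s_d$, distribution function $F_d$ and quantiles $q_d(p)=\inf\{y:F_d(y)\ge p\}$. Put $\Delta=s_1-s_0$, $\pi=\min(s_0,s_1)$ and
$$N_L=\int_0^\pi q_1-\int_{s_0-\pi}^{s_0}q_0,\qquad N_U=\int_{s_1-\pi}^{s_1} q_1-\int_0^{\pi}q_0 .$$
The sharp bounds on $\theta(z)=E[Y(1)-Y(0)\mid S(0)=S(1)=1,Z=z]$ are
$$\theta_B(z)=E[N_B\mid Z=z]\,/\,E[\pi\mid Z=z],\qquad B=L,U.$$

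### 3.2 Heterogeneous Effect Bounds

We localize with weights $w_i=w(Z_i)$, where the function $w$ may depend on $Z_1,\dots,Z_n$. Series regression at $z_0$ uses $w(z)=b(z_0)'\{\sum_jb(Z_j)b(Z_j)'\}^{-1}b(z)$. Subgroup means, ordinary kernel averages and the sample mean use nonnegative weights.

Throughout, we condition on $Z_1,\dots,Z_n$ and on an independent training sample. Write $E_i$ for expectation over $W_i$ given $Z_i$, and
$$\mathbb E_wg=\sum_iw_iE_ig,\qquad \langle g\rangle=\sum_i|w_i|E_ig,\qquad \|g\|^2=\langle g^2\rangle,\qquad \tau^2=\sum_iw_i^2 .$$
The local share, bounds and effect are
$$\Pi=\mathbb E_w\pi,\qquad \theta_B=\frac{\mathbb E_wN_B}{\Pi},\qquad \theta=\frac{\mathbb E_w[\{Y(1)-Y(0)\}S(0)S(1)]}{\Pi}.$$
For nonnegative weights, $\theta_L\le\theta\le\theta_U$. Results for $\theta_B$ transfer to the point $z_0$ under the undersmoothing condition
$$\theta_B-\theta_B(z_0)=o(\tau),\qquad B=L,U. \tag{3.1}$$

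For bounded $f$ and $\lambda>0$, let $h(f,\lambda)$ be the unique positive solution of $\langle(h^2-f^2)_+\rangle=\lambda^2$. Set $\omega(f,\lambda)=\frac12\langle(h(f,\lambda)-|f|)_+\rangle$. We abbreviate $h=h(\Delta,\lambda)$ and $\omega=\omega(\Delta,\lambda)$.

### 3.3 Estimation

Scale the outcome so that its working range is $[0,1]$. Validity does not require $Y$ to stay in this range. For trimming points $u(x),v(x)\in[0,1]$, put
$$T_1=S(u-Y)_+,\qquad T_0=S(Y-v)_+,\qquad m_d=E[T_d\mid D=d,X].$$
Since $q_1\ge u-(u-q_1)_+$ and $q_0\le v+(q_0-v)_+$, the *trimming loss*
$$R_L=N_L-\{(u-v)\pi-m_1-m_0\}$$
is nonnegative. If $Y\in[0,1]$, it vanishes at $u^*=q_1(\pi)$ and $v^*=q_0(s_0-\pi)$, where $q_0(0)=0$. Integrating its derivatives then gives
$$R_L=\int_{u^*}^u\{F_1(y)-\pi\}\,dy+\int_{v^*}^v\{F_0(y)-s_0+\pi\}\,dy. \tag{3.2}$$

The training sample supplies $\hat\Delta,u,v,\hat s_d,\hat m_d$. Let $I_1=D/e$, $I_0=(1-D)/(1-e)$, $\tilde S_d=\hat s_d+I_d(S-\hat s_d)$ and $\tilde T_d=\hat m_d+I_d(T_d-\hat m_d)$. For a soft sign $a(x)\in[-1,1]$, define
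$$\psi_S(a)=\tfrac{1-a}{2}\tilde S_1+\tfrac{1+a}{2}\tilde S_0,\qquad \psi_L(a)=(u-v)\psi_S(a)-\tilde T_1-\tilde T_0 .$$
With the *classification loss* $r_a=(|\Delta|-a\Delta)/2\ge0$, we have exactly
$$E[\psi_S(a)\mid X]=\pi+r_a,\qquad E[\psi_L(a)\mid X]=N_L-R_L+(u-v)r_a. \tag{3.3}$$
The same construction for the outcome $1-Y$, with its own trimming points, defines $-\psi_U$ and $R_U$.

Let $\hat h>0$ solve $\sum_i|w_i|(\hat h^2-\hat\Delta(X_i)^2)_+=\lambda^2$, and set
$$\hat a=\frac{\hat\Delta}{\max(|\hat\Delta|,\hat h)},\qquad \hat M=\frac{\lambda^2}{2\hat h},\qquad \hat\Pi=\sum_iw_i\psi_{S,i}(\hat a)-\hat M .$$
The *corrected estimators* are
$$\hat\theta_L=\frac{\sum_iw_i\psi_{L,i}(\hat a)-K\hat M}{\hat\Pi},\qquad \hat\theta_U=\frac{\sum_iw_i\psi_{U,i}(\hat a)+K\hat M}{\hat\Pi}, \tag{3.4}$$
where $K=1$ if all weights are nonnegative and $K=2$ otherwise. For $K=1$, the correction discards a mass $\hat M$ of apparent always-takers with the most extreme effects in the working range.

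The *plug-in estimators* use $\hat a=\operatorname{sign}\hat\Delta$ and $\hat M=0$, with $\operatorname{sign}0=1$. They do not involve $\lambda$. For $Y\in[0,1]$, Heiler's moment functions are the plug-in scores with $\hat\Delta=\hat s_1-\hat s_0$, $\hat m_1=u\hat\pi$ and $\hat m_0=-v\hat\pi$, where $\hat\pi=\min(\hat s_0,\hat s_1)$.

### 3.4 Inference

Fix $\alpha\in(0,1/2)$ and write $z_p=\Phi^{-1}(p)$. With the standard errors of Appendix A, the interval is
$$CI=[\hat\theta_L-\hat c\,\hat\sigma_L,\ \hat\theta_U+\hat c\,\hat\sigma_U],\qquad \hat c=\begin{cases}z_{1-\alpha}&\text{if }\hat\theta_U-\hat\theta_L>\lambda,\\ z_{1-\alpha/2}&\text{otherwise.}\end{cases} \tag{3.5}$$

## 4 Large Sample Theory

### 4.1 Assumptions and Pointwise Limiting Distribution

The law $P=P_n$, the weights and the learners may all change with $n$, so the results are uniform. The letters $c,C$ denote positive constants that do not depend on $n$. Assumption 3.1 is maintained.

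- **A.1 (Weights).** $\sum_iw_i=1$, $\sum_i|w_i|\le C$, $\sup_z|w(z)|\le C\tau^2$ and $\tau\to0$. Also $\Pi\ge c$ and $|\theta_B|\le1-c$.
- **A.2 (Overlap and moments).** $c\le e\le1-c$ and $s_d\ge c$. Given $(D,X)$ and $S=1$, the mean of $|Y|^{2+c}$ is at most $C$, and $Y$ clipped to $[0,1]$ has variance at least $c$.
- **A.3 (Learners).** $\|\hat\Delta-\Delta\|\le\lambda$, where $\lambda\to0$ and $\tau/\lambda\to0$. All learners are uniformly bounded. At each $x$, $u=1$ or $v=0$.
- **A.4 (Localization).** $\sum_iw_i^2\{\theta_B(Z_i)-\theta_B\}^2=o(\tau^2)$.

The weight conditions describe the usual local smoothers, such as splines, partitions and kernels. If $Y\in[0,1]$, the last two conditions in A.1 follow from A.2 for nonnegative weights. The last sentence of A.3 says that only one arm is trimmed at each $x$. Condition A.4 is used only to make the standard errors exact. It holds under (3.1) if $\theta_B(\cdot)$ is continuous at $z_0$ and the squared weights concentrate there.

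We call a random pair asymptotically $\mathcal N_\rho$ if, along every subsequence on which $\rho=\rho_n$ converges, it tends to the standard bivariate normal law with the limiting correlation. The nonrandom quantities $\bar\theta_B,\bar\Pi,\sigma_B,\rho$ are defined in Appendix A.

**Theorem 4.1 (Asymptotic Normality).** *Suppose A.1–A.3 hold.*

*(i) The pair $\{(\hat\theta_B-\bar\theta_B)/\sigma_B\}_{B=L,U}$ is asymptotically $\mathcal N_\rho$. Moreover, $\sigma_B\asymp\tau$ and $\hat\sigma_B\ge(1-o_p(1))\sigma_B$.*

*(ii) We have $\bar\Pi=\Pi+o(1)$ and*
$$\theta_L-\bar\theta_L=\frac{\mathbb E_wR_L+\Gamma_L}{\bar\Pi},\qquad \bar\theta_U-\theta_U=\frac{\mathbb E_wR_U+\Gamma_U}{\bar\Pi},\qquad 0\le\Gamma_B\le40\,\omega .$$

*(iii) If also A.4 holds and $\omega+\langle R_L+R_U\rangle=o(\tau)$, then $\{(\hat\theta_B-\theta_B)/\hat\sigma_B\}_{B=L,U}$ is asymptotically $\mathcal N_\rho$ and $\hat\rho-\rho=o_p(1)$. This part also holds for the plug-in estimators. Under (3.1), $\theta_B(z_0)$ may replace $\theta_B$.*

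Table 4.1 evaluates the condition on $\omega$, using $\lambda^2=\int_0^h2t\,\langle1\{|\Delta|<t\}\rangle\,dt$.

**Table 4.1: Effective Margins**

| Distribution of $\lvert\Delta\rvert$ | $h$ | $\omega$ | $\omega=o(\tau)$ if and only if |
|---|---|---|---|
| Bounded away from zero | $\asymp1$ | $\asymp\lambda^2$ | $\lambda=o(\tau^{1/2})$ |
| Mass $\asymp t^\gamma$ on $[0,t]$ | $\asymp\lambda^{2/(2+\gamma)}$ | $\asymp\lambda^{(2+2\gamma)/(2+\gamma)}$ | $\lambda=o(\tau^{(2+\gamma)/(2+2\gamma)})$ |
| Fixed mass $p$ at zero, the rest bounded away | $\lambda/\sqrt p$ | $\lambda\sqrt p/2$ | never, under A.3 |

Heiler's setting is the first row. For a local basis of dimension $k$, $\tau\asymp\sqrt{k/n}$. By A.1 and Markov's inequality, $\|g\|^2=O_p(kE[g^2])$. His $L_2$ rate $o((nk)^{-1/4})$ therefore makes the squared local errors $o_p(\tau)$. Here we read his quantile rate as applying at the fitted trimming level.

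His density conditions give bounded outcomes, which we scale to $[0,1]$. Where the sign is correct, (3.2) bounds $R_B$ by a multiple of the squared quantile error. Elsewhere the strong margin gives $R_B\le C(\hat\Delta-\Delta)^2$. His undersmoothing condition gives (3.1). Thus, for a common basis satisfying A.1 and A.4, part (iii) recovers his normal limit at the sharp bounds. Appendix B.3 covers cross-fitting.

### 4.2 Pointwise Inference

**Theorem 4.2 (Inference without a Margin).** *Suppose A.1–A.3 hold and $\sum_{i:w_i<0}|w_i|E_iR_B=o(\tau)$ for $B=L,U$. For every nonrandom sequence with $\theta_L-o(\tau)\le\vartheta_n\le\theta_U+o(\tau)$,*
$$\liminf_{n\to\infty}P_n(\vartheta_n\in CI)\ge1-\alpha .$$
*In particular, this applies to $\theta$ for nonnegative weights, and to $\theta(z_0)$ under (3.1).*

For nonnegative weights the condition on $R_B$ is empty. The only accuracy requirement then concerns $\hat\Delta$, and $\lambda$ may tend to zero arbitrarily slowly.

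Under Heiler's rate assumption, $\lambda^2=\epsilon\tau$ satisfies A.3 with probability tending to one for every fixed $\epsilon>0$. This choice gives coverage with no margin condition. If a strong margin does hold, $\Gamma_B$ is at most $C\epsilon$ standard errors.

### 4.3 Necessity and Optimal Length

The lower bounds are evaluated at laws with the following property.

- **A.5 (Regular law).** $Y\in[0,1]$, each $\mu_d$ dominates $c$ times Lebesgue measure on $[0,1]$, $s_d\le1-c$, and $X$ has no atoms given $Z$.

An *alternative* is a sequence of laws $Q=Q_n$, including potential outcomes, that satisfies Assumptions 3.1 and A.1–A.3 with the same weights, propensity score, learners and $\lambda$ as $P_n$. The constants may differ. Superscripts indicate quantities computed under $Q$.

**Theorem 4.3 (Exact Condition for Normality).** *Let $P_n$ satisfy A.1–A.5, $\|\hat\Delta-\Delta\|\le\lambda/2$ and $\lambda^2+\langle R_L+R_U\rangle=o(\tau)$. Let $\mathcal Q$ consist of the alternatives that have the same covariate law and satisfy A.4, $\langle R_L^Q+R_U^Q\rangle=o(\tau)$ and $|\Delta^Q|\ge|\Delta|$. The following are equivalent.*

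*(a) $\omega=o(\tau)$.*

*(b) There are statistics $\tilde\theta,\tilde\sigma$ with $P_n(0<\tilde\sigma\le C\tau)\to1$ for some $C$, such that $(\tilde\theta-\theta_L^Q)/\tilde\sigma\to_dN(0,1)$ along every sequence in $\mathcal Q$.*

For example, take $w_i=1/n$ and let $\Delta(X)$ have a density bounded above and below near zero. Then the usual $o(n^{-1/4})$ rate is not enough for any estimator. The exact requirement is $\lambda=o(n^{-3/8})$.

For the exact constant we evaluate performance when the learners do better than the bound that validity must protect against.

- **A.6 (Accurate learners).** $\|\hat\Delta-\Delta\|=o(\lambda)$ and $\lambda^2+\langle R_L+R_U\rangle=o(\tau+\omega)$. For both bounds, $\|\hat s_d-s_d\|+\|\hat m_d-m_d\|\to0$.

The requirement on $\lambda^2$ is automatic when $h\to0$. Call a statistic $\tilde L$ a *valid lower limit* if $\liminf Q_n(\tilde L\le\theta^Q)\ge1-\alpha$ for every alternative with $|\Delta^Q|\ge(1-o(1))|\Delta|$ uniformly in $x$. Such a limit may exploit any margin that $P_n$ has.

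**Theorem 4.4 (Optimal Excess Length).** *Let the weights be nonnegative and let $P_n$ satisfy A.1–A.6. For $\beta\in(\alpha,1)$, put*
$$\ell_L=\frac{1-\theta_L}{\Pi}\,\omega+(z_{1-\alpha}+z_\beta)\sigma_L^* .$$

*(i) For every valid lower limit $\tilde L$, the $\beta$-quantile of $\theta_L-\tilde L$ under $P_n$ is at least $(1-o(1))\ell_L$.*

*(ii) The lower endpoint $\hat L$ of (3.5) is valid, and the $\beta$-quantile of $\theta_L-\hat L$ equals $(1+o(1))\ell_L$.*

*The same holds for upper limits, with $1+\theta_U$ and $\sigma_U^*$ in place of $1-\theta_L$ and $\sigma_L^*$.*

Adapting to an unknown margin therefore costs nothing to first order. Adapting to a smaller learning error is impossible, since part (i) applies even when $\hat\Delta=\Delta$.

## 5 Concluding Remarks

The strong margin in Heiler's theory can be replaced by the condition $\omega=o(\tau)$, which is necessary and sufficient. When it fails, a correction computed from one scalar equation restores coverage, and under A.4–A.6 with nonnegative weights it does so at the smallest possible cost.

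Our results are pointwise in $z$ and use a known propensity score and one set of weights for all scores. We do not treat uniform bands or pseudo-true parameters for crossing bounds. The lower bounds concern the weighted parameters and procedures that rely on a mean square error bound. Their alternatives need not be smooth or satisfy A.5, so further structure on $\Delta$ may permit shorter intervals.

## Appendix A: Definition of Centers and Variances

Let $\bar h=h(\hat\Delta,\lambda)$, $\bar H=\max(|\hat\Delta|,\bar h)$, $\bar a=\hat\Delta/\bar H$ and $\bar M=\lambda^2/(2\bar h)$. Define
$$\bar\Pi=\mathbb E_w\psi_S(\bar a)-\bar M,\qquad \bar\theta_L=\frac{\mathbb E_w\psi_L(\bar a)-K\bar M}{\bar\Pi},\qquad \bar\theta_U=\frac{\mathbb E_w\psi_U(\bar a)+K\bar M}{\bar\Pi}.$$
For the plug-in estimators, use $\bar a=\operatorname{sign}\hat\Delta$ and $\bar M=0$.

Let $\chi$ and $\hat\chi$ be the vectors with entries $\chi_B=\psi_B(\bar a)-\bar\theta_B\psi_S(\bar a)$ and $\hat\chi_B=\psi_B(\hat a)-\hat\theta_B\psi_S(\hat a)$. Set
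$$\Omega=\bar\Pi^{-2}\sum_iw_i^2\operatorname{Var}_i(\chi),\qquad \hat\Omega=\hat\Pi^{-2}\sum_iw_i^2\hat\chi_i\hat\chi_i' .$$
Their standard deviations and correlations are $\sigma_B,\rho$ and $\hat\sigma_B,\hat\rho$.

The oracle score $\chi_B^*$ is $\psi_B-\theta_B\psi_S$ evaluated at $a^*=\operatorname{sign}\Delta$, the true trimming points and the true regressions. Its standard error is given by $\sigma_B^{*2}=\Pi^{-2}\sum_iw_i^2\operatorname{Var}_i(\chi_B^*)$.

## Appendix B: Large Sample Properties and Lemmas

We argue for the lower bound. The upper bound follows on replacing $Y$ by $1-Y$. Write $\varepsilon=\Delta-\hat\Delta$ and $\bar r=r_{\bar a}$.

### B.1 Preliminaries

**Lemma B.1.** *Let $f,g$ be bounded and $h_f=h(f,\lambda)$.*

*(a) $\|(h_f-|f|)_+\|\le\lambda$, $h_f\ge\lambda\langle1\rangle^{-1/2}$, and $\lambda^2/(4h_f)\le\omega(f,\lambda)\le\lambda^2/(2h_f)$.*

*(b) $\omega(f,\lambda)=\min_{t>0}\{\lambda^2+\|(t-|f|)_+\|^2\}/(4t)$.*

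*(c) $\omega(f,\lambda)$ is nonincreasing in $|f|$. For $0<\eta\le1$, $\omega(f,\eta\lambda)\ge\eta^2\omega(f,\lambda)$. Also $\omega(g,\lambda)\le(1+\|f-g\|/\lambda)^2\omega(f,\lambda)$.*

*Proof.* We have $(t^2-f^2)_+=(t-|f|)_+(t+|f|)$, and the last factor lies in $[t,2t]$ when the first is positive. This gives (a).

The objective in (b) has derivative $\{\langle(t^2-f^2)_+\rangle-\lambda^2\}/(4t^2)$, so $h_f$ minimizes it. At that point the numerator is $2h_f\langle(h_f-|f|)_+\rangle$.

Part (c) follows from (b). For its last claim, apply the triangle inequality to $\{\lambda^2+\|(t-|g|)_+\|^2\}^{1/2}$. ∎

In particular, $\omega\le C\lambda\to0$.

### B.2 Classification Bias and Linearization

**Lemma B.2.** *Under A.1 and A.3:*

*(a) $\langle\bar r\rangle\le\bar M\le8\omega$.*

*(b) $\|\bar r\|\le2\lambda$ and $\langle|\Delta|\bar r\rangle\le3\lambda^2$.*

*(c) $\bar M-\langle\bar r\rangle\le\omega(\hat\Delta,\lambda)+\bar M\|\varepsilon\|/\lambda$.*

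*(d) For $a=\operatorname{sign}\hat\Delta$, $\langle r_a\rangle\le8\omega$.*

*(e) For $a=\bar a$ and for $a=\operatorname{sign}\hat\Delta$, $\|a-a^*\|\le24\,\omega/\lambda$.*

*Proof.* (a) From $2\bar H|\Delta|\le\bar H^2+\Delta^2$,
$$4\bar H\bar r=2\bar H|\Delta|-2\hat\Delta\Delta\le(\bar h^2-\hat\Delta^2)_++\varepsilon^2 .$$
Hence $\langle\bar H\bar r\rangle\le\lambda^2/2$, and $\bar H\ge\bar h$ gives $\langle\bar r\rangle\le\bar M$. By Lemma B.1, $\bar M\le2\omega(\hat\Delta,\lambda)\le8\omega$.

(b) For fixed $\bar a$, the loss $\bar r$ is 1-Lipschitz in $\Delta$. Comparing with its value at $\hat\Delta$ gives $\bar r\le|\varepsilon|+(\bar h-|\hat\Delta|)_+/2$, which proves the first claim. The second follows from $|\Delta|\bar r\le\bar H\bar r+|\varepsilon|\bar r$.

(c) We have $1-|\bar a|=(\bar h-|\hat\Delta|)_+/\bar h$. Therefore
$$2\bar M=\langle(1-|\bar a|)(\bar h+|\hat\Delta|)\rangle,\qquad 2\bar r\ge(1-|\bar a|)(|\hat\Delta|-|\varepsilon|).$$
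Subtract, and use Cauchy–Schwarz with $\|1-|\bar a|\|\le\lambda/\bar h$.

(d) Here $r_a=|\Delta|1\{a\Delta<0\}\le|\varepsilon|$. Since $h\le|\Delta|+(h-|\Delta|)_+$, we get $hr_a\le\varepsilon^2+|\varepsilon|(h-|\Delta|)_+$. Thus $\langle r_a\rangle\le2\lambda^2/h\le8\omega$.

(e) Since $|\Delta||a-a^*|=2r_a$, we have $h|a-a^*|\le2r_a+2(h-|\Delta|)_+$. Thus $\|a-a^*\|\le6\lambda/h\le24\omega/\lambda$. ∎

The next lemma shows that estimating the effective margin is negligible, however $\hat\Delta$ is distributed. Write $\hat\Delta_i=\hat\Delta(X_i)$ and $d_i=|\hat a(X_i)-\bar a(X_i)|$.

**Lemma B.3.** *Under A.1–A.3, $\hat M-\bar M=O_p(\tau\lambda)$ and $\sum_i|w_i|d_i^2=O_p(\tau^2)$. For uniformly bounded nonrandom $g$,*
$$\sum_iw_ig(X_i)\{\psi_{S,i}(\hat a)-\psi_{S,i}(\bar a)\}=O_p(\tau\lambda).$$

*Proof.* Let $J(t)=\sum_i|w_i|(t^2-\hat\Delta_i^2)_+$ and $\zeta=|J(\bar h)-\lambda^2|$. The variable $J(\bar h)$ has mean $\lambda^2$ and variance at most $C\tau^2\bar h^2\lambda^2$. Hence $\zeta=O_p(\tau\lambda\bar h)$.

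The ratio $J(t)/t^2$ is nondecreasing and $J(\hat h)=\lambda^2$. So $(\bar h/\hat h)^2$ lies between $1$ and $J(\bar h)/\lambda^2$, which gives
$$|\bar h/\hat h-1|\le\zeta/\lambda^2,\qquad |\hat M-\bar M|\le\zeta/(2\bar h)=O_p(\tau\lambda).$$

Let $t\le t'$ be the ordered values of $\hat h$ and $\bar h$. Then $d_i=0$ unless $|\hat\Delta_i|<t'$, in which case
$$d_i\le1-\frac{\max(|\hat\Delta_i|,t)}{t'}\le\frac{(t'^2-\hat\Delta_i^2)_+-(t^2-\hat\Delta_i^2)_+}{t'^2}.$$
Thus $\max_id_i\le1-t/t'\le\zeta/\lambda^2$ and $\sum_i|w_i|d_i\le\zeta/t'^2$. It follows that
$$\sum_i|w_i|d_i^2\le\frac{\zeta^2}{\lambda^2\bar h^2}=O_p(\tau^2),\qquad \sum_i|w_i||\hat\Delta_i|d_i\le\frac{\zeta}{\bar h}=O_p(\tau\lambda).$$

Finally, $\psi_S(\hat a)-\psi_S(\bar a)=-\frac12(\hat a-\bar a)(\hat\Delta+\varepsilon+\xi)$, where $\xi=\tilde S_1-\tilde S_0-\Delta$. The $\hat\Delta$ term has just been bounded. The $\varepsilon$ term is $O_p(\tau\lambda)$ by Cauchy–Schwarz and Markov's inequality. Given all covariates, the $\xi_i$ are independent, bounded and centered. Their term has conditional variance at most $C\sum_iw_i^2d_i^2=O_p(\tau^4)$. ∎

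### B.3 Proof of Theorem 4.1 and Theorem 4.2

**Centers.** By (3.3) and Lemma B.2(a), $\bar\Pi=\Pi+O(\omega)$. Since $\mathbb E_w[N_L-\theta_L\pi]=0$, (3.3) also gives the identity in (ii), with
$$\Gamma_L=(K-\theta_L)\bar M-\mathbb E_w[(u-v-\theta_L)\bar r]. \tag{B.1}$$
By A.3, $u-v\in[0,1]$. For nonnegative weights use $u-v-\theta_L\le1-\theta_L$. Otherwise use $|u-v-\theta_L|\le2-\theta_L$. In both cases $\langle\bar r\rangle\le\bar M$ gives $\Gamma_L\ge0$. Also $\Gamma_L\le5\bar M\le40\omega$. This proves (ii). By A.2, $R_B$ and hence $\bar\theta_B$ are bounded.

**Normality.** By definition, $\mathbb E_w\chi_L=(K-\bar\theta_L)\bar M$. Lemma B.3 therefore gives $\hat\Pi=\bar\Pi+O_p(\tau)$ and
$$\hat\theta_B-\bar\theta_B=\bar\Pi^{-1}\sum_iw_i(\chi_{B,i}-E_i\chi_B)+o_p(\tau).$$

Given $X$, $D=d$ and $S=1$, the score $\chi_L$ is a constant minus $I_dT_d$. Take $d=1$ if $u=1$, and $d=0$ otherwise. The clipped outcome is then a 1-Lipschitz function of $T_d$. So A.2 gives $\operatorname{Var}_i(\chi_L)\ge c$.

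The scores have bounded moments of order $2+c$, and $\max_i|w_i|/\tau\to0$. Hence $\sigma_B\asymp\tau$. Lyapunov's theorem and the Cramér–Wold device give joint normality.

**Standard errors.** Lemma B.3 and the expansion above give $\sum_iw_i^2|\hat\chi_i-\chi_i|^2=o_p(\tau^2)$. By the weak law for weighted sums of independent, uniformly integrable variables,
$$\hat\Omega=\Omega+\bar\Pi^{-2}\sum_iw_i^2(E_i\chi)(E_i\chi)'+o_p(\tau^2).$$
This completes (i). By (3.3),
$$\sum_iw_i^2(E_i\chi_L)^2\le C\sum_iw_i^2\{\theta_L(Z_i)-\theta_L\}^2+C\tau^2\{(\theta_L-\bar\theta_L)^2+\langle R_L+\bar r\rangle\}.$$
Consequently,
$$\hat\Omega=\Omega+o_p(\tau^2)\quad\text{if A.4 holds and }\langle R_L+R_U\rangle\to0. \tag{B.2}$$
Together with (i) and (ii), this proves (iii).

For the plug-in estimators, Lemma B.3 is not needed. By (3.3) and Lemma B.2(d), $|\bar\theta_B-\theta_B|\le C(\langle R_B\rangle+\omega)$. The rest of the argument is unchanged.

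**Cross-fitting.** The plug-in conclusion in (iii) also holds with a fixed number of folds. Assume that each fold's learners satisfy its conditions in probability. Assume also that $u,v,\hat s_d,\hat m_d$ are within $o_p(1)$ in $\|\cdot\|$ of common nonrandom functions obeying the range restrictions of A.3. Let $\chi_B^\circ$ be $\psi_B-\theta_B\psi_S$ evaluated at those functions and $a^*$.

Condition on the complement of a fold. The fold's weighted sum of $\psi_B-\theta_B\psi_S$ has mean $\sum w_iE_i[N_B-\theta_B\pi]+o_p(\tau)$, and the leading terms add to zero over folds. The scores are Lipschitz in the learners. By Lemma B.2(e), the centered sum therefore differs from that of $\chi_B^\circ$ by a term of conditional variance $o_p(\tau^2)$. The arguments above now apply to $\chi^\circ$.

**Coverage.** By (ii) and the hypothesis of Theorem 4.2, $\bar\theta_L\le\vartheta_n+o(\tau)$ and $\bar\theta_U\ge\vartheta_n-o(\tau)$. It suffices to consider two kinds of subsequences.

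If $(\bar\theta_U-\bar\theta_L)/\tau$ is bounded above, then $\hat c=z_{1-\alpha/2}$ with probability tending to one, because $\tau/\lambda\to0$. By (i), each endpoint misses $\vartheta_n$ with probability at most $\alpha/2+o(1)$.

If this ratio tends to infinity, then along a further subsequence $(\vartheta_n-\bar\theta_L)/\tau$ or $(\bar\theta_U-\vartheta_n)/\tau$ does too. The corresponding endpoint misses with probability $o(1)$. The other misses with probability at most $\alpha+o(1)$, since $\hat c\ge z_{1-\alpha}$. ∎

### B.4 Construction of Alternatives

Under A.5, (3.2) implies
$$R_L\ge\tfrac c2\{(u-u^*)^2+(v-v^*)^2\}. \tag{B.3}$$

**Lemma B.4.** *Let $P$ satisfy A.5 and let $Q$ have outcomes in $[0,1]$. If $\max_d\sup_y|F_d^Q-F_d|\le\epsilon$ at $x$, then at $x$*
$$|\pi^Q-\pi|+|N_B^Q-N_B|\le C\epsilon,\qquad R_B^Q\le2R_B+C\epsilon^2 .$$

*Proof.* For $p=(u,v)\in[0,1]^2$, let $G(p)=(u-v)\pi-m_1-m_0$, so that $N_L=\max G$. The difference $G^Q-G$ is bounded by $C\epsilon$ and is $C\epsilon$-Lipschitz. This gives the first claim. With $p^*=(u^*,v^*)$, it also gives
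$$G^Q(p')-G^Q(p)\le R_L(p)-R_L(p')+C\epsilon(|p-p^*|+|p'-p^*|).$$
By (B.3), the last term is at most $R_L(p)+R_L(p')+C\epsilon^2$. Maximize over $p'$. ∎

The next lemma hides sign changes of $\Delta$ at a scale that the sample cannot resolve. It never decreases $|\Delta|$.

**Lemma B.5.** *Let $P$ satisfy A.1, A.2 and A.5 with constant $c$. Let $0<\lambda_1<\lambda_2\le\lambda\to0$, and let $\mathcal E$ be a measurable set of values of $Z$. Put*
$$h_0=\min\{h(\Delta,\lambda_1),c/2\},\qquad \delta=\tfrac12(h_0-|\Delta|)_+1\{Z\in\mathcal E\}.$$
*For large $n$ there is a random law $Q$, with the same law of $(X,D)$, such that:*

*(a) Every realization satisfies Assumptions 3.1, A.1 and A.2 with uniform constants, and*
$$|\Delta^Q|=|\Delta|+2\delta,\qquad \|\Delta^Q-\Delta\|\le\lambda_2,\qquad \sup_y|F_d^Q-F_d|\le|\Delta^Q-\Delta|/2 .$$

*(b) $\theta^Q=\theta_L^Q$, and this value is nonrandom. For $|\vartheta|\le1$,*
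$$(\Pi-\mathbb E_w\delta)(\theta^Q-\vartheta)=\mathbb E_w[N_L-\vartheta\pi]-(1-\vartheta)\mathbb E_w\delta+O(\lambda^2).$$

*(c) The sample law, averaged over $Q$, is within $2/n$ of the sample law under $P$ in total variation.*

*(d) If $\mathcal E$ contains all values of $Z$, then $\langle\delta\rangle=\omega(\Delta,\lambda_1)+O(\lambda^2)$.*

*Proof.* **Two conditional laws.** At each $x$, put $H=|\Delta|+2\delta$ and $p_\pm=(H\pm\Delta)/2$. Let $A_1$ be $\mu_1$ with its top mass $p_+$ removed. Let $A_0$ be $\mu_0$ with its bottom mass $p_-$ removed. Both have mass $\pi-\delta$.

In both conditional laws, always-takers have outcome measures $A_1$ and $A_0$.

- In law $+$, a further share $H$ is selected only under treatment, with outcome law $(\mu_1-A_1)/p_+$.
- In law $-$, a further share $H$ is selected only under control, with outcome law $(\mu_0-A_0)/p_-$.

The remaining share $1-\max(s_0,s_1)-\delta>0$ is never selected. Each law is monotone, with selection effect $\pm H$. If $H=0$ the two laws coincide.

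Choose law $\pm$ with probability $p_\pm/H$, so a law with $p_\pm=0$ is never used. The average of the observed measures is then exactly $\mu_d$. The mean of $(\Delta^Q-\Delta)^2$ is $H^2-\Delta^2\le(h_0^2-\Delta^2)_+$. Under law $\pm$, each $\mu_d$ changes by adding or removing a mass $p_\mp=|\Delta^Q-\Delta|/2$.

**Random assignment.** Partition the covariate space into dyadic cubes, and draw an independent uniform variable for each cube. Use law $+$ at $x$ if the variable of its cube is at most $p_+(x)/H(x)$.

The quantity $\|\Delta^Q-\Delta\|^2$ has mean at most $\lambda_1^2$. Its variance is at most $C$ times the largest $\langle\cdot\rangle$-mass of a cube. The covariate laws have no atoms, so for each $n$ we can choose the mesh to make both of the following probabilities at most $1/n$: that $\|\Delta^Q-\Delta\|>\lambda_2$, and that two sample points share a cube.

Given covariates in distinct cubes, the choices at the sample points are independent. The averaged sample law is then exactly that under $P$. Conditioning $Q$ on $\|\Delta^Q-\Delta\|\le\lambda_2$ proves (c).

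**Assumptions.** Where $\delta=0$, the observed law is unchanged. Where $\delta>0$, we have $p_\pm\le c/2$. So $A_d$ dominates $c$ times Lebesgue measure on an interval of length $1/2$. This gives A.2. By Lemma B.4, $\Pi$ and $\theta_B$ change by $O(\lambda)$, which gives A.1. This proves (a).

**Value.** Under either law, trimming for the lower bound leaves exactly $A_1$ and $A_0$. Hence $\theta^Q=\theta_L^Q$ is nonrandom, $\pi^Q=\pi-\delta$, and
$$N_L-N_L^Q=\int_{\pi-\delta}^{\pi}q_1-\int_{s_0-\pi}^{s_0-\pi+\delta}q_0 .$$
Where $\delta>0$, A.5 gives $q_1\ge1-h_0/c$ and $q_0\le h_0/c$ on these ranges. The difference is therefore $\delta+O(h_0\delta)$. Since $\langle h_0\delta\rangle\le\lambda_1^2/2$, (b) follows.

Part (d) is exact unless $h_0=c/2$. In that case both $\langle\delta\rangle$ and $\omega(\Delta,\lambda_1)$ are at most $\lambda_1^2/c$. ∎

### B.5 Proof of Theorem 4.3

On $\mathcal Q$, Lemma B.1(c) gives $\omega^Q\le\omega$. So (a) implies (b) by Theorem 4.1(iii).

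Suppose that (b) holds and $\omega\ge c\tau$ along a subsequence. Then $\lambda^2=o(\omega)$. Apply Lemma B.5 with $\lambda_1=\lambda/3$ and $\lambda_2=\lambda/2$. By Lemmas B.1(c) and B.5(d), one of the choices $\mathcal E=\{w>0\}$ and $\mathcal E=\{w<0\}$ gives $|\mathbb E_w\delta|\ge\omega/18-O(\lambda^2)$. Lemma B.5(b) with $\vartheta=\theta_L$ then gives $|\theta_L^Q-\theta_L|\ge c'\tau$.

Every sequence of realizations, completed by $P_n$ off the subsequence, belongs to $\mathcal Q$. Condition A.3 follows from the triangle inequality. Lemma B.4 gives $\langle R_B^Q\rangle\le2\langle R_B\rangle+C\lambda^2=o(\tau)$. It also gives
$$\sum_iw_i^2\{\theta_B^Q(Z_i)-\theta_B(Z_i)\}^2\le C\tau^2\lambda^2,\qquad \theta_B^Q-\theta_B=O(\lambda),$$
so A.4 holds.

By (b), $Q(\tilde\theta\le\theta_L^Q)\to1/2$ uniformly over realizations. Lemma B.5(c) then implies $P_n(\tilde\theta\le\theta_L^Q)\to1/2$. But (b) also applies to $P_n$. Since $\tilde\sigma\le C\tau$ and $|\theta_L^Q-\theta_L|\ge c'\tau$, this probability stays away from $1/2$, a contradiction. ∎

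### B.6 Proof of Theorem 4.4

Here $\mathbb E_w=\langle\cdot\rangle$, $\langle1\rangle=1$ and $K=1$. The variance argument in Section B.3 gives $\sigma_L^*\asymp\tau$. Hence $\ell_L\asymp\tau+\omega$.

**Lower bound, Step 1: a local tilt.** Put $\kappa=u^*-v^*-\theta_L$ and
$$g_1=S\{\kappa\tfrac{1-a^*}{2}-(u^*-Y)_+\},\qquad g_0=S\{\kappa\tfrac{1+a^*}{2}-(Y-v^*)_+\}.$$
Let $\bar g_d=E[g_d\mid D=d,X]$ and $\bar g=\bar g_0+\bar g_1=N_L-\theta_L\pi$. The centered oracle score is $\phi_1+\phi_2$, where
$$\phi_1=\bar g-E[\bar g\mid Z],\qquad \phi_2=\sum_dI_d(g_d-\bar g_d).$$
Both terms are bounded and $E[\phi_2\mid D,X]=0$. Let $V^2=\sum_iw_i^2E_i[\phi_1^2+\phi_2^2]=\Pi^2\sigma_L^{*2}$.

Fix $t\in(0,z_{1-\alpha}+z_\beta)$ and set $\gamma(z)=tw(z)/V=O(\tau)$. Define an observed-data law $P'$ by
$$dP'/dP=\{1-\gamma(Z)\phi_1\}\{1-\gamma(Z)\phi_2\}.$$
The propensity score is unchanged. The covariate laws and the $\mu_d$ change by factors $1+O(\tau)$. So $P'$ satisfies A.1, A.2 and A.5, and $|\Delta'-\Delta|\le C\tau$.

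A second-order expansion and Lyapunov's theorem show that the sample log likelihood ratio converges to $N(-t^2/2,t^2)$ under $P$. The two laws are thus mutually contiguous. By the Neyman–Pearson lemma, for events $A_n$,
$$\limsup P'(A_n)\le\alpha\quad\Longrightarrow\quad\limsup P(A_n)\le\Phi(t-z_{1-\alpha})<\beta. \tag{B.4}$$

Compute $\sum_dE'[g_d\mid D=d,X]$ directly, and again by (3.3) under $P'$. This gives
$$\bar g-\gamma E[\phi_2^2\mid X]=N_L'-\theta_L\pi'-R'+\kappa r',$$
where $R'$ and $r'$ are the losses of $(u^*,v^*)$ and $a^*$ under $P'$. Lemma B.4 gives $R'=O(\tau^2)$. Also
$$r'\le C\tau1\{|\Delta|\le C\tau\},\qquad 2\omega\ge(h-C\tau)\langle1\{|\Delta|\le C\tau\}\rangle .$$
Since $h\ge\lambda$ and $\tau/\lambda\to0$, we get $\langle r'\rangle=o(\omega)$. Averaging under $P'$ and using $\mathbb E_w\bar g=0$ yields
$$\mathbb E_w'[N_L'-\theta_L\pi']=-tV+o(\tau+\omega). \tag{B.5}$$

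**Lower bound, Step 2: hidden sign changes.** Fix $\eta\in(0,1)$. Apply Lemma B.5 to $P'$, with all values of $Z$ in $\mathcal E$, $\lambda_1=(1-\eta)\lambda$ and $\lambda_2=(1-\eta/2)\lambda$.

By A.6, $\|\Delta'-\hat\Delta\|=o(\lambda)$, so every realization satisfies A.3 for large $n$. Moreover, $|\Delta^Q|\ge\max(|\Delta'|,\lambda_1)$, so $|\Delta|\le(1+C\tau/\lambda_1)|\Delta^Q|$. A valid lower limit must therefore cover along every sequence of realizations.

By Lemmas B.5(d) and B.1(b,c), $\mathbb E_w'\delta\ge(1-\eta)^2(1-o(1))\omega-O(\lambda^2)$. Lemma B.5(b), (B.5) and A.6 now give
$$\theta_L-\theta^Q\ge(1-\eta)^2\,\frac{1-\theta_L}{\Pi}\,\omega+t\sigma_L^*-o(\tau+\omega).$$

Validity and Lemma B.5(c) imply $\limsup P'(\tilde L>\theta^Q)\le\alpha$. By (B.4), the $\beta$-quantile of $\theta_L-\tilde L$ under $P$ is eventually at least $\theta_L-\theta^Q$. Letting $\eta\downarrow0$ and $t\uparrow z_{1-\alpha}+z_\beta$ proves (i).

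**Attainment, Step 1: the center.** Rewrite (B.1) as
$$\Gamma_L=(1-\theta_L)(\bar M-\langle\bar r\rangle)+\langle(1-u+v)\bar r\rangle .$$
Since $\|\varepsilon\|=o(\lambda)$, Lemmas B.2(a,c) and B.1(c) give $\bar M-\langle\bar r\rangle\le(1+o(1))\omega$.

By A.5, $1-u^*+v^*\le|\Delta|/c$. Lemma B.2(b) and (B.3) therefore bound the second term by $C(\lambda^2+\lambda\langle R_L\rangle^{1/2})=o(\tau+\omega)$. Theorem 4.1(ii) yields
$$\theta_L-\bar\theta_L\le\frac{1-\theta_L}{\Pi}\,\omega+o(\tau+\omega).$$

**Attainment, Step 2: the standard error.** The scores are Lipschitz in $a$, the trimming points and the regressions. By A.6, (B.3) and Lemma B.2(e),
$$|\sigma_L-\sigma_L^*|\le C\tau\{\omega/\lambda+o(1)\}=o(\tau+\omega).$$
By (B.2), $\hat\sigma_L=\sigma_L+o_p(\tau)$.

**Attainment, Step 3: the critical value.** We claim that $(\hat c-z_{1-\alpha})\tau=o_p(\tau+\omega)$. This is immediate along subsequences with $\omega/\tau\to\infty$, so suppose $\omega=O(\tau)$.

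Let $s$ and $q$ be the mass and quantile function of the arm with more selection. Then $N_U-N_L=\varphi(\pi)$, where $\varphi(p)=\int_{s-p}^sq-\int_0^pq$. The function $\varphi$ is concave and vanishes at $0$ and $s$. By A.5, $\varphi(s/2)\ge c/4$. Since $\pi\ge c$, it follows that $N_U-N_L\ge c'|\Delta|$. Therefore
$$\bar\theta_U-\bar\theta_L\ge\theta_U-\theta_L\ge c'\langle|\Delta|\rangle\ge c'(h-2\omega).$$
Since $h/\lambda\ge\lambda/(4\omega)\to\infty$, we have $\hat c=z_{1-\alpha}$ with probability tending to one. This proves the claim.

The three steps and Theorem 4.1(i) give
$$\theta_L-\hat L\le\frac{1-\theta_L}{\Pi}\,\omega+(z_{1-\alpha}+G_n)\sigma_L^*+o_p(\tau+\omega),\qquad G_n\to_dN(0,1).$$
The $\beta$-quantile of $\theta_L-\hat L$ is thus at most $(1+o(1))\ell_L$. By Theorem 4.2, $\hat L$ is valid, so part (i) gives the reverse inequality. ∎
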